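# UNIVERSAL PORTFOLIOS WITH SIDE INFORMATION FROM AN UNKNOWN LINEAR FILTER IN FINITE MARKETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tan (2004) bounded the ratio of the optimal wealth to the universal wealth in a two-stock market with finitely many price-relative vectors, when a given function of past prices names the better stock. In the same market, we let this function be chosen in hindsight among all threshold rules driven by a non-explosive linear filter of fixed order. These include the crossings of exponential moving averages with arbitrary real parameters. We construct one portfolio for which the logarithm of the ratio of wealths after $n$ days is $O(n^{2/3+\varepsilon})$ on every price sequence. The exponent $2/3$ is exact if neither stock dominates, the market has at least three vectors and the order is at least 28. With explosive filters, or with a continuum of price-relative vectors, the ratio can be exponential for every portfolio.

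## 1. Introduction and preliminaries

Cover and Ordentlich (1996) showed that an investor with finitely many states of side information can stay within a polynomial factor of the best state-constant rebalanced portfolio. Tan (2004) obtained bounds for all beta weights in a two-stock market of $M$ price-relative vectors, where the state is a function of past prices that identifies the better stock. In both papers the states are handed to the investor. In practice they come from a trading rule, such as the crossing of two moving averages, whose best parameters are known only afterwards. We ask what it costs not to know the rule.

The closest earlier result is due to Bhatt, Ryu and Kim (2023), who compete with the best state function in a class of finite Natarajan dimension. Their guarantee holds in expectation, for stationary side information obeying a quantitative uniform law of large numbers. They leave open the case of individual sequences. The known obstacle is that an adversary can bisect the range of an unknown threshold and force an error every day (Littlestone (1988)). For piecewise affine systems, Block, Simchowitz and Tedrake (2023) avoid this obstacle by assuming random perturbations. Worst-case bounds for real-valued linear prediction, such as those of Ghai et al. (2020), do not control the sign of a signal.

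We shall show that in a finite market no randomness is needed for rules based on non-explosive linear filters, and we shall find the exponent of the cost. The main observation is that the last $\ell$ trading days can move a linear signal on only $O(\ell)$ well-separated orders of magnitude, which makes bisection slow.

Let the market be $\mathcal A=\{\mathbf a_1,\dots,\mathbf a_M\}\subset(0,\infty)^2$, and let $\mathbf x_t=\mathbf a_{i_t}$ be the price-relative vector on day $t$. Write $B=\{(b_1,b_2):b_i\ge0,\ b_1+b_2=1\}$. A *portfolio* chooses $\hat{\mathbf b}_t\in B$ as a function of $\mathbf x^{t-1}=(\mathbf x_1,\dots,\mathbf x_{t-1})$ and achieves the wealth $\hat S_n(\mathbf x^n)=\prod_{t\le n}\hat{\mathbf b}_t\cdot\mathbf x_t$. A *state function* chooses $y_t\in\{1,2\}$ as a function of $\mathbf x^{t-1}$. The *optimal wealth* given these states is

$$S_n^*(\mathbf x^n\mid y^n)=\max_{\mathbf b(1),\mathbf b(2)\in B}\ \prod_{t=1}^n\mathbf b(y_t)\cdot\mathbf x_t. \tag{1}$$

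The states are *perfect* if $x_{t,y_t}=\max(x_{t1},x_{t2})$ for all $t$. In that case (1) equals Tan's benchmark $\prod_t\max(x_{t1},x_{t2})$.

A *linear rule of order $d$* is a state function of the form

$$z_{t+1}=Fz_t+g_{i_t},\qquad P_t=c\cdot z_t-\theta,\qquad y_t=\begin{cases}1&\text{if }P_t\ge0,\\2&\text{if }P_t<0,\end{cases} \tag{2}$$

where $F$ is a real $d\times d$ matrix, $c,z_1,g_1,\dots,g_M\in\mathbb R^d$ and $\theta\in\mathbb R$. Let $\mathcal L_d$ be the class of *non-explosive* rules, those for which all eigenvalues of $F$ have modulus at most 1. Let $\mathcal R_d$ be the subclass in which all eigenvalues are real. No bound on the parameters and no margin for $P_t$ is assumed. For example, every crossing rule for two exponential moving averages of a log price belongs to $\mathcal R_3$.

For a class $\mathcal L$ of state functions, the *minimax ratio of wealths* is

$$V_n(\mathcal L)=\inf_{\hat{\mathbf b}}\ \sup_{\mathbf x^n\in\mathcal A^n}\ \sup_{\text{rules in }\mathcal L}\ \frac{S_n^*(\mathbf x^n\mid y^n)}{\hat S_n(\mathbf x^n)}.$$

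We say that *neither stock dominates* if $\mathcal A$ contains vectors $\mathbf a^+$ and $\mathbf a^-$ with $a_1^+>a_2^+$ and $a_1^-<a_2^-$. For every such market with $M\ge3$, and every $d\ge28$, Theorems 1 and 2 give

$$\log V_n(\mathcal L_d)=n^{2/3+o(1)}. \tag{3}$$

The upper bound in (3) holds for every finite market and every $d$.

An *$n$-cover* of $\mathcal L$ is a set of state functions such that, for each rule in $\mathcal L$ and each $\mathbf x^n$, some member produces the same $y^n$ on that $\mathbf x^n$. The member may depend on all of $\mathbf x^n$. Experts of this kind were used by Ben-David, Pál and Shalev-Shwartz (2009). Let $N_n(\mathcal L)$ be the least size of an $n$-cover.

For a given state function, the beta-weighted $(1/2,1/2)$ universal portfolio has a ratio of wealths at most $4(n+1)$ (Cover and Ordentlich (1996)). For each $n$, divide the capital $1/(n(n+1))$ equally among these portfolios for the members of a least $n$-cover. The resulting portfolio satisfies

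$$\frac{S_n^*(\mathbf x^n\mid y^n)}{\hat S_n(\mathbf x^n)}\le4n(n+1)^2N_n(\mathcal L) \tag{4}$$

for all $n$, all $\mathbf x^n$ and all rules in $\mathcal L$.

We use three other published results. Below, *definable* means definable in $\mathbb R_{\rm an}$, the real field with restricted analytic functions.

**(W)** (Warren (1968), Pollack and Roy (1993).) A list of $s$ real polynomials of degree at most $\Delta\ge1$ in $D$ variables has at most $(C\Delta s)^D$ sign vectors in $\{-,0,+\}^s$, where $C$ is an absolute constant.

**(P)** (Lion and Rolin (1997), van den Dries and Speissegger (2002).) If $\varphi:\mathbb R^{k+1}\to\mathbb R$ is definable, then $\mathbb R^{k+1}$ has a finite definable partition on each piece of which
$$\varphi(u,v)=a(u)\,|v-\tau(u)|^q\,U(u,v).$$
Here $a,\tau:\mathbb R^k\to\mathbb R$ are definable, $q$ is rational, $v\ne\tau(u)$ and $1/2\le U\le2$.

**(Q)** (Pila and Wilkie (2006).) Given $r\ge1$ and a definable family of subsets of $[-2,2]^m$ of dimension less than $m$, there is a constant $C$ with the following property. Each member is covered by the images of at most $C$ maps $(0,1)^{m-1}\to\mathbb R^m$ whose derivatives of orders $0,\dots,r$ are continuous and bounded by $C$.

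Results (P) and (Q) are needed only for non-real eigenvalues.

## 2. Bounds for powers of a matrix

The aim of this section is Lemma 3, which limits how often a new power of $F$ can fail to be a moderate combination of selected earlier powers. The *scale* of a nonzero number $u$ is $\lfloor\log_2|u|\rfloor$. The first lemma uses the determinant method of Bombieri and Pila (1989). Habegger (2018) has related counting results for points near definable sets.

**Lemma 1.** *Let $\varphi(\xi,\pi)$ be definable on $\mathbb R^m\times\mathbb R^k$ and let $\varepsilon>0$. For each $\pi$, the nonzero values of $\varphi(\cdot,\pi)$ on $\mathbb Z^m\cap[-n,n]^m$ have $O(n^\varepsilon)$ different scales, uniformly in $\pi$.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. We may take $\varepsilon\le1$ and $n$ large. Choose an integer $\Delta$ so large that
$$r=\lfloor2m\Delta/\varepsilon\rfloor+1\quad\text{and}\quad\nu=\binom{\Delta+m}{m}$$
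satisfy $r^{m-1}\le\nu/2$. Write $\xi=(\xi',\xi_m)$, apply (P) with $v=\xi_m$, and consider one piece.

By induction, $a(\xi',\pi)$ and $\tau(\xi',\pi)$ have $O(n^\varepsilon)$ scales. If $|\xi_m-\tau|>2n$, then $|\xi_m-\tau|$ is within a factor 2 of $|\tau|$. The interval $[n^{-r},2n]$ contains $O(\log n)$ scales. Hence the points with $|\xi_m-\tau|\ge n^{-r}$ contribute $O(n^{2\varepsilon})$ scales of $\varphi$.

For each remaining point, $\xi/n$ is within $n^{-r}$ of the set
$$\{(u/n,\tau(u,\pi)/n):u\in\mathbb R^{m-1}\}\cap[-2,2]^m.$$
These sets form a definable family with parameters $\pi$ and $n$. Apply (Q), and cut the domain of each map into cubes of side at most $h=n^{-\varepsilon/m}$. This assigns the remaining points to $O(n^\varepsilon)$ cubes.

Take $\nu$ points assigned to one cube, and evaluate at $\xi/n$ the $\nu$ monomials of degree at most $\Delta$. By Taylor's formula, each monomial is within $O(h^r)$ of a polynomial of degree less than $r$ in the $m-1$ coordinates of the cube. So the resulting square matrix differs entrywise by $O(h^r)$ from a bounded matrix of rank at most $r^{m-1}\le\nu/2$. Its determinant is therefore $O(h^{r\nu/2})=o(n^{-\Delta\nu})$. The determinant also lies in $n^{-\Delta\nu}\mathbb Z$, so it vanishes. Thus all points assigned to the cube are zeros of one nonzero polynomial $Q$ of degree at most $\Delta$.

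At each zero $\xi$ of $Q$, some partial derivative $Q'$ of $Q$, possibly $Q$ itself, vanishes while some $\partial Q'/\partial\xi_i$ does not. Then $\xi_i$ is the $j$th real root of $Q'$ in its $i$th variable, for some $j\le\Delta$. There are boundedly many choices of the derivative, $i$ and $j$. For each choice, the root is a semialgebraic function of the other coordinates and of the coefficients of $Q$, which we extend by zero where it is undefined.

Substitute this function into $\varphi$ and use the induction hypothesis, with the coefficients of $Q$ as additional parameters. Each cube contributes $O(n^\varepsilon)$ scales, so the total is $O(n^{2\varepsilon})$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

**Lemma 2.** *Let $\gamma_1,\dots,\gamma_I$ be definable complex-valued functions, let $\varepsilon>0$, and put*
$$G(\xi)=\sum_{j=1}^I\gamma_j(\xi,\pi)e^{\rho_j\cdot\xi},\qquad\rho_j\in\mathbb R^m.$$
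*Then $\mathbb Z^m\cap[-n,n]^m$ can be split into $O(n^\varepsilon)$ classes, uniformly in $\pi$ and the $\rho_j$, such that each class has an index $j$ and a constant $A\ge0$ with*
$$Ae^{\rho_j\cdot\xi}\le|G(\xi)|\le5Ae^{\rho_j\cdot\xi}\quad\text{throughout the class}. \tag{5}$$

*Proof.* By Lemma 1 there are $O(n^{I\varepsilon})$ classes on each of which $A_j\le|\gamma_j|\le2A_j$ for all $j$, with constants $A_j\ge0$. This settles $I=1$, and we continue by induction on $I$.

Put $T_j=A_je^{\rho_j\cdot\xi}$. Subdivide each class according to the indices $j$ and $k$ of the largest and second largest of these numbers, and according to whether $T_k\le T_j/(4I)$. If this inequality holds, then $T_j/2\le|G|\le5T_j/2$, which is (5).

Otherwise $A_j,A_k>0$. With $\beta=\log(A_k/A_j)$, the number $u=(\rho_k-\rho_j)\cdot\xi+\beta$ lies in $[-\log(4I),0]$. Terms $j$ and $k$ of $G$ add up to
$$\big(\gamma_j+e^{-\beta}e^u\gamma_k\big)e^{\rho_j\cdot\xi}.$$
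The new coefficient is definable if we restrict the exponential of $u$ to that interval and regard $\beta$, $e^{-\beta}$ and $\rho_k-\rho_j$ as independent parameters. So on this class $G$ agrees with a sum of $I-1$ terms, drawn from a fixed finite list of definable families. Apply the induction hypothesis, and then decrease $\varepsilon$. ∎

Fix $n\ge6$ and a real $d\times d$ matrix $F$, and put $\Lambda=dn^{d^2}$. We say that a time $t$ *depends on* a finite set $S$ of times if
$$F^t=\sum_{s\in S}\alpha_sF^s\quad\text{for some real }\alpha_s\text{ with }\sum_{s\in S}|\alpha_s|\le\Lambda. \tag{6}$$
A set $T\subseteq\{0,\dots,n\}$ is *free* if none of its elements depends on the smaller ones. This notion resembles the eluder dimension of Russo and Van Roy (2013). Ghai et al. (2020) also express a state of a linear system as a small combination of earlier states. Here only the times in $T$ may be used.

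**Lemma 3.** *Suppose that all eigenvalues of $F$ have modulus at most 1, and let $T$ be free.*

(i) *If the eigenvalues are real, then $|T|\le2d$.*

(ii) *In general, $|T|\le C(d,\varepsilon)n^\varepsilon$ for every $\varepsilon>0$.*

*Proof.* Let the eigenvalues be $\lambda_1,\dots,\lambda_d$. We show that any set $T$ larger than the stated bound contains a $t$ with
$$X^t\equiv\sum_{s\in T,\ s<t}\alpha_sX^s\pmod{\textstyle\prod_j(X-\lambda_j)},\qquad\sum|\alpha_s|\le\Lambda,$$
for some complex $\alpha_s$. The Cayley–Hamilton theorem then gives (6), after taking real parts.

For fixed $T$, this is a closed condition on $(\lambda_1,\dots,\lambda_d)$. So we may assume $0<|\lambda_1|<\dots<|\lambda_d|\le1$. The congruence then says that $v_t=\sum\alpha_sv_s$, where $v_t=(\lambda_1^t,\dots,\lambda_d^t)$.

(i) Among $2d+1$ times there are $d+1$ of the same parity. Write them as $2s_i+e$, where $e\in\{0,1\}$ and $s_1<\dots<s_{d+1}$, and put $\mu_j=\lambda_j^2$. The determinant $\det(\mu_j^{s_i})_{i,j\le d}$ is the Vandermonde determinant of the $\mu_j$ times a Schur polynomial (see Macdonald (1995), Chapter I). This polynomial has nonnegative integer coefficients with sum
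$$\prod_{i<j\le d}\frac{s_j-s_i}{j-i}\le n^{d^2},$$
and its largest monomial at $(\mu_j)$ is $\prod_i\mu_i^{s_i-i+1}$.

If one exponent is replaced by $s_{d+1}$, no entry of the sorted list of exponents decreases, so the largest monomial does not increase. Cramer's rule therefore expresses the last vector in terms of the first $d$, with coefficients of modulus at most $n^{d^2}$.

(ii) Suppose that no such $t$ exists. Split $T$ into at most $d$ runs on which the span of $\{v_s:s\in T,\ s\le t\}$ is constant. Consider one run, with a span of dimension $r$, and choose $r$ coordinates on which that span projects isomorphically. Relabelling these as $1,\dots,r$, put
$$G(t_1,\dots,t_r)=\det(\lambda_j^{t_i})_{i,j\le r}.$$

Write $\arg\lambda_j=2\pi\omega_j$ with $0\le\omega_j<1$. For each permutation $\sigma$, adjoin to $(t_1,\dots,t_r)$ the integer $k_\sigma=\lfloor\sum_i\omega_{\sigma(i)}t_i\rfloor\le dn$. The phase of the corresponding term of $G$ is a restricted analytic function of $\sum_i\omega_{\sigma(i)}t_i-k_\sigma\in[0,1]$. Thus Lemma 2 applies. It splits the tuples $(t_1,\dots,t_r)$ into $O(n^\varepsilon)$ classes, on each of which $|G|$ lies between 1 and 5 times a function
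$$A\prod_i|\lambda_{\sigma(i)}|^{t_i}. \tag{7}$$
This function is nonincreasing in every $t_i$.

We now use the exchange argument for barycentric spanners (Awerbuch and Kleinberg (2008)). Start with a basis of vectors $v_s$, with $s\in T$ no later than the first time of the run. At each later time $t$ of the run, some coefficient of $v_t$ in the current basis exceeds $\Lambda/d\ge6$ in modulus. Replace that basis vector by $v_t$.

Each exchange multiplies $|G|$ by more than 6, and no entry of the sorted tuple of basis times decreases. By (7), these sorted tuples cannot visit a class twice. Hence the run has $O(n^\varepsilon)$ elements. ∎

## 3. Upper bounds for ratio of wealths

The next lemma is a form of the classical counting argument for distinct subset sums.

**Lemma 4.** *Let $h\in\mathbb R^q$ and let $H\ge4q+2$ be an integer. Suppose that $\delta_1,\dots,\delta_K$ are positive numbers of the form $h\cdot u$ with $u\in\{-1,0,1\}^q$, and that $\delta_{k+1}\le\delta_k/H$ for $k<K$. Then $K\le2q$.*

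*Proof.* Otherwise we may take $K=2q+1$. The $H^K$ sums $\sum m_k\delta_k$ with integers $0\le m_k<H$ are distinct. Each equals $h\cdot u$ for an integer vector $u$ with entries less than $KH$ in modulus. Hence $H^K\le(2KH)^q\le H^{2q}$, a contradiction. ∎

**Lemma 5.** *Let $n\ge6$, and let $\mathcal L$ be a class of rules (2) of order $d$ with $\theta=0$. Suppose that every free set of every matrix in the class has at most $E$ elements, where $E\ge1$. Then for each integer $1\le\ell\le\sqrt n$,*
$$\log N_n(\mathcal L)\le C(d,M)\Big(\ell^2+\frac{nE\log n}{\ell}\Big). \tag{8}$$

*Proof.* We describe a decoder that outputs $y_t$ from $\mathbf x^{t-1}$ and a list of messages. The messages may depend on the rule and on all of $\mathbf x^n$. Each fixed list defines a state function, if we let the decoder output 1 whenever it cannot proceed. So it suffices to count the lists.

*The first message.* Let $p=(F,c,z_1,g_1,\dots,g_M)$ be the parameter vector. Put $L=\ell^2$ and $H=2\Lambda+4M\ell+2$. For a word $w=(w_1,\dots,w_t)$ over $\{1,\dots,M\}$, define
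$$R(w)=\sum_{j=1}^tc\cdot F^{t-j}g_{w_j}.$$

Start from the constants $H$ and $\Lambda$, the entries of $F^s$ with $s\le L$, and the $R(w)$ with $|w|\le L$. Let $\mathcal G$ consist of the polynomials in $p$ obtainable from these by at most $C_0$ additions, subtractions and multiplications, where $C_0=C_0(d)$ is sufficiently large. There are $e^{O(L)}$ such polynomials, each of degree $O(L)$. The first message is their sign vector at $p$. By (W), it has $e^{O(L)}$ possible values.

The decoder can now find the sign of any rational expression of suitably bounded size in these quantities. In particular, it can test (6) for times up to $L$. Indeed, a solution minimizing $\sum|\alpha_s|$ can be supported on linearly independent matrices $F^s$. There are at most $d$ of these, and the $\alpha_s$ are then ratios of minors. The decoder handles all such quantities as formal expressions in $p$.

Let $\mathcal D=\{R(w)-R(w'):|w|=|w'|=\ell\}$. Put $\delta_1=\max\mathcal D$, and let $\delta_{k+1}$ be the largest element of $\mathcal D$ not exceeding $\delta_k/H$. Stop at the first zero, $\delta_{K+1}=0$. Lemma 4, applied to the $M\ell$ numbers $c\cdot F^jg_i$ with $j<\ell$, gives
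$$K\le2M\ell. \tag{9}$$
The decoder can identify each $\delta_k$ by a pair of words.

*Blocks and records.* Divide the days into blocks of length $L$, and each block into $\ell$ segments of length $\ell$. The last block may be incomplete. Consider a block beginning on day $t_0$, and measure time from $t_0$. Then
$$P_{t_0+t}=f(t)+R(w),\qquad f(t)=c\cdot F^tz_{t_0},$$
where $w$ is the word formed by the first $t$ outcomes of the block.

The decoder keeps sets of times $S_1,\dots,S_K$, which are empty at the start of each block. For each $s\in S_k$ it records a word $w_{s,k}$ of length $s$ such that
$$|f(s)+R(w_{s,k})|\le\delta_k. \tag{10}$$
This word need not have occurred in the market. Each $S_k$ will remain free.

Suppose that a segment begins at time $u$. For each time $t$ in it, let $W_t$ be the set of words of length $t$ that begin with the $u$ outcomes already observed. At the start of the segment, the decoder will decide whether $f(t)+R(w)\ge0$ for all these $t$ and all $w\in W_t$. This determines the states throughout the segment, whatever the market does.

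Call $\max_UR-\min_UR$ the *diameter* of a nonempty set $U\subseteq W_t$. Words in $W_t$ differ only in their last $t-u<\ell$ letters, so every such diameter belongs to $\mathcal D$.

*Initial decisions.* Let $k=k(t)$ be the largest index for which $t$ depends on $S_k$, with $k(t)=0$ if there is none. If $k\ge2$, then (6) and (10) give
$$\Big|f(t)+\sum_s\alpha_sR(w_{s,k})\Big|\le\Lambda\delta_k.$$
The first message therefore decides all words outside
$$U_t=\Big\{w\in W_t:\Big|R(w)-\sum_s\alpha_sR(w_{s,k})\Big|\le\Lambda\delta_k\Big\}.$$
If $U_t$ is nonempty, its diameter is at most $2\Lambda\delta_k\le\delta_{k-1}$. If $k\le1$, put $U_t=W_t$.

In both cases give $U_t$ the *level* $j_0(t)=\max(k(t)-1,1)$. We shall maintain that an undecided set of level $j$ has diameter at most $\delta_j$.

*Rounds.* While some $U_t$ is nonempty, the decoder performs the following round for all such $t$ simultaneously.

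Let $U_t$ have level $j$. Sort it by $R$, and split it greedily into at most $H+1$ consecutive groups of diameter at most $\delta_j/H$. This uses only the first message. A new message gives the signs of $f(t)+R(w)$ at the first and last word of every group, for all these $t$.

These are at most $2\ell(H+1)$ polynomials in $p$ of degree at most $n+1$, and the decoder knows which polynomials they are. By (W), the message can be an index in a list of $n^{O(1)}$ sign vectors.

By monotonicity, all groups in $U_t$ are now decided, except possibly one whose first value is negative and whose last value is nonnegative. If there is no such group, $U_t$ becomes empty. Otherwise that group becomes $U_t$. Its diameter is a positive element of $\mathcal D$ not exceeding $\delta_j/H$. Hence $j<K$ and the diameter is at most $\delta_{j+1}$, and we give the group level $j+1$. Since its values straddle zero, each of its words satisfies
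$$|f(t)+R(w)|\le\delta_{j+1}. \tag{11}$$
The level rises in each round, so the rounds terminate.

*The number of rounds.* Suppose that a segment takes $r\ge3$ rounds, and let $t$ be the first time that takes part in all of them. By (11), the decoder has found words satisfying (10) at time $t$ for each of the $r-2$ levels
$$j_0(t)+2,\ \dots,\ j_0(t)+r-1.$$
It adds $t$, with these words, to the corresponding sets $S_j$. All these levels exceed $k(t)$, and $t$ is later than every time already recorded. Hence the sets remain free.

Each of the $K$ sets receives at most $E$ times in a block. A block therefore takes at most $2\ell+KE$ rounds. By (9), all blocks together take at most
$$\lceil n/L\rceil(2\ell+2M\ell E)=O(nE/\ell)$$
rounds. Padding with dummy messages, we obtain at most $e^{O(\ell^2)}n^{O(nE/\ell)}$ lists. This proves (8). ∎

**Theorem 1.** *For every two-stock market of $M$ price-relative vectors, there is one portfolio with the following properties for all $d\ge1$, all $n\ge2$ and all $\mathbf x^n\in\mathcal A^n$.*

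(i) *For every rule in $\mathcal R_d$,*
$$\frac{S_n^*(\mathbf x^n\mid y^n)}{\hat S_n(\mathbf x^n)}\le\exp\big\{C(d,M)(n\log n)^{2/3}\big\}.$$

(ii) *For every rule in $\mathcal L_d$ and every $\varepsilon>0$,*
$$\frac{S_n^*(\mathbf x^n\mid y^n)}{\hat S_n(\mathbf x^n)}\le\exp\big\{C(d,M,\varepsilon)\,n^{2/3+\varepsilon}\big\}.$$

*Proof.* Adjoin a constant coordinate to $z_t$. This makes $\theta=0$, raises the order by one and adds the eigenvalue 1. Since $N_n\le2^n$, we need only consider large $n$.

For $\mathcal R_d$, apply Lemmas 3(i) and 5 with $\ell=\lceil(n\log n)^{1/3}\rceil$. For $\mathcal L_d$, apply Lemma 3(ii) with $\varepsilon/2$, and Lemma 5 with $\ell=\lceil n^{1/3}\rceil$. Then (4) gives a portfolio for each class, which does not depend on $n$ or $\varepsilon$. Finally, give capital $2^{-d-1}$ to each of the two portfolios of order $d$. ∎

## 4. Lower bounds for ratio of wealths

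To force errors, the market will load the unrevealed digits of a parameter into a slowly decaying average, and then read them with a quickly decaying one. The following lemma shows that the loading can be done accurately in a short time.

**Lemma 6.** *Let $N\ge16$ be an integer, and put $\lambda=2^{-1/N}$, $\beta=\lceil\log_2(8N^3)\rceil$ and $J=N(\beta+2)$. For each $\xi\in[-2,2]$ there are $e_0,\dots,e_{J-1}\in\{-1,0,1\}$ such that*
$$\Big|\xi-\sum_{j<J}e_j\lambda^j\Big|\le N^{-N}.$$

*Proof.* The polynomial $X^N-\frac12$ is irreducible over $\mathbb Q$, with roots $\lambda_j=\lambda e^{2\pi ij/N}$. So the $(N+1)^N$ sums $\sum_{r<N}u_r\lambda^r$ with integers $0\le u_r\le N$ are distinct. They lie in $[0,N^2]$. Subtracting the closest two gives an integer polynomial $U$ of degree less than $N$ with
$$0<|U(\lambda)|\le N^{2-N},\qquad|U(\lambda_j)|\le N^2\ \text{ for all }j.$$

Put $Y=2^\beta\xi/U(\lambda)$. Let $V(X)=\sum_{r<N}v_rX^r$, where $v_r$ is an integer nearest to $Y/(N\lambda^r)$. Then $|V(\lambda)-Y|\le N$, and $|V(\lambda_j)|\le N$ for $0<j<N$.

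The remainder $W(X)=\sum_{r<N}w_rX^r$ of $UV$ modulo $X^N-\frac12$ has coefficients in $\frac12\mathbb Z$, and
$$|W(\lambda)-2^\beta\xi|\le N^{3-N},\qquad|W(\lambda_j)|\le N^3\ \text{ for }0<j<N.$$
Fourier inversion and $\lambda^{-r}\le2$ give
$$|w_r|\le\frac2N(2^{\beta+1}+1)+2N^3\le2^\beta.$$
Hence $2^{-\beta}w_r$ is a combination of $1,2^{-1},\dots,2^{-\beta-1}$ with coefficients in $\{-1,0,1\}$. Since $2^{-j}=\lambda^{jN}$, the number $2^{-\beta}W(\lambda)$ has the required form, and it is within $N^{-N}$ of $\xi$. ∎

**Theorem 2.** *Consider a two-stock market of $M$ price-relative vectors in which neither stock dominates. Let $\mathcal L$ be either*

(i) *$\mathcal R_d$, where $d\ge3$ and $M\ge13$, or*

(ii) *$\mathcal L_d$, where $d\ge28$ and $M\ge3$.*

*There is a constant $c_0>0$, depending only on the market, with the following property. For all large $n$ and every portfolio, there are a sequence $\mathbf x^n$ and a rule in $\mathcal L$ whose states are perfect on $\mathbf x^n$, such that*
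$$\frac{S_n^*(\mathbf x^n\mid y^n)}{\hat S_n(\mathbf x^n)}=\frac{\prod_{t\le n}\max(x_{t1},x_{t2})}{\hat S_n(\mathbf x^n)}\ge\exp\{c_0n^{2/3}\}. \tag{12}$$

*Proof.* Put
$$\kappa=\min\Big\{\frac{2a_1^+}{a_1^++a_2^+},\ \frac{2a_2^-}{a_1^-+a_2^-}\Big\}>1.$$
If the investor holds at least half of the wealth in stock 2, then $\mathbf a^+$ contributes a factor of at least $\kappa$ to the ratio in (12). Otherwise $\mathbf a^-$ does. Every other day contributes a factor of at least 1. It therefore suffices to arrange, within $O(k^3)$ days, $k^2$ *test days* on which the market may choose freely between $\mathbf a^+$ and $\mathbf a^-$ while some rule remains perfect.

(i) We may assume that at least seven vectors satisfy $a_{i1}\ge a_{i2}$. Otherwise we exchange the stocks and negate the signal constructed below, which is never zero. Call seven such vectors the letters $0,1,\dots,6$, with $\mathbf a^+$ as letter 0.

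Let $k$ be large, and let $N$ be the least integer with $N^N\ge4^{k^2}$. Take $\lambda$ and $J$ from Lemma 6, and put $\eta=\lambda^J3^{-k^2}$. Since $N\log N$ is of order $k^2$ and $\lambda^J\ge1/(64N^3)$, we have
$$J=O(k^2),\qquad\eta\ge k^{-O(1)}3^{-k^2},\qquad\lambda^{k(2k+2)}\ge k^{-O(1)}. \tag{13}$$

Four registers $\phi,\psi,q,o$ start at zero. After each day they are multiplied by $\lambda,\lambda,\frac12,0$ respectively, and then changed as follows:

- letters 1 and 2 add $+1$ and $-1$ to $\phi$;
- letters 3 and 4 add $+1$ and $-1$ to $\psi$;
- letter 5 adds $\frac12$ to $q$;
- letter 6 adds $1$ to $o$;
- all other vectors, including $\mathbf a^+$ and $\mathbf a^-$, add nothing.

For $\vartheta\in[0,1]$ consider the signal
$$P=\vartheta\phi-\psi-\eta q+\Gamma(1-o),\qquad\Gamma=\frac2{1-\lambda}+2. \tag{14}$$
This is a rule in $\mathcal R_3$, with state $(\vartheta\phi-\psi,q,o)$ and $F=\operatorname{diag}(\lambda,\frac12,0)$. The test days are the days following letter 6. On all other days $P>0$, so playing any of the seven letters keeps the rule perfect.

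The market plays $k$ cycles, numbered $j=0,\dots,k-1$. At the start of cycle $j$ we have $|\phi|,|\psi|\le1$, and every $\vartheta$ in some interval $[\alpha,\alpha+3^{-jk}]\subseteq[0,1]$ has been perfect so far. Put
$$\tau=3^{jk}(\vartheta-\alpha)\in[0,1],\qquad\phi^*=\tfrac12\eta3^{jk}.$$

The cycle begins with $2J$ days of loading. By Lemma 6, the first $J$ days can bring $\phi$ within $N^{-N}$ of $\lambda^{-J}\phi^*\le\frac12$, using letters 0, 1 and 2. The next $J$ days can bring $\psi$ within $N^{-N}$ of $\alpha\phi^*$, using letters 0, 3 and 4. Meanwhile $\phi$ is multiplied by $\lambda^J$. At the end,
$$\big|\vartheta\phi-\psi-\tfrac12\eta\tau\big|\le2N^{-N}.$$
For the rest of the cycle $\phi$ and $\psi$ only decay, so both remain in $[-1,1]$.

Next come $k$ tests, each taking $2k+2$ days. The market keeps an interval for $\tau$, initially $[0,1]$. Let $\mu$ be its midpoint, and let $u\le k(2k+2)$ be the number of updates between the end of loading and the coming test day. The market plays $2k$ letters from $\{0,5\}$, followed by letter 6. By binary expansion, these can be chosen so that $|q-\frac12\lambda^u\mu|\le4^{-k}$ on the test day. On that day,
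$$\big|P-\tfrac12\eta\lambda^u(\tau-\mu)\big|\le2\cdot4^{-k^2}+\eta4^{-k}. \tag{15}$$

If $\tau$ lies in an outer third of its interval, then $|\tau-\mu|\ge3^{-k}/2$. By (13), the right side of (15) is $o(\eta\lambda^u3^{-k})$. Hence, for large $k$, we have $P>0$ on the right third and $P<0$ on the left third. The market may therefore play $\mathbf a^+$ and keep the right third, or play $\mathbf a^-$ and keep the left third.

After $k$ tests, the interval for $\vartheta$ has length $3^{-(j+1)k}$, as required for the next cycle. The letters played depend on the intervals, but not on the value of $\vartheta$ within them. The cycles contain $k^2$ test days and last $k(2J+k(2k+2))=O(k^3)$ days. Choose $k$ of order $n^{1/3}$, fill the remaining days with $\mathbf a^+$, and take any $\vartheta$ in the final interval. The ratio is at least $\kappa^{k^2}$.

(ii) After exchanging the stocks if necessary, there is a third vector $\mathbf a'$ with $a_1'\ge a_2'$. We simulate each day of (i) by a week of seven days, numbered $0,\dots,6$. Letter $i\in\{1,\dots,6\}$ is played as $\mathbf a'$ on day $i$ and $\mathbf a^+$ on the other days. The vectors $\mathbf a^\pm$ are played as $\mathbf a^\pm$ on day 0 and $\mathbf a^+$ afterwards.

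Let $F,c,\theta$ and $g_0=0,g_1,\dots,g_6$ describe the rule (14). Use a state $(z^0,\dots,z^6)\in\mathbb R^{21}$, initially zero, with the daily update
$$(z^0,\dots,z^6)\mapsto(z^1,\dots,z^6,Fz^0).$$
When $\mathbf a'$ occurs, add $(g_6,g_5,\dots,g_0)$ after this update. A week representing letter $i$ then changes $z^0$ to $Fz^0+g_i$. So on day 0 of each week, $c\cdot z^0-\theta$ equals the signal (14).

Seven more coordinates, permuted cyclically each day, add to the signal a constant large enough to make it positive on days $1,\dots,6$. The resulting rule lies in $\mathcal L_{28}$. It is perfect whenever the simulated rule is, and the number of days has only been multiplied by 7. ∎

Theorems 1(ii) and 2(ii) together prove (3). The next two remarks show that neither hypothesis of Theorem 1 can simply be dropped. The third treats a known signal with an unknown threshold.

**Remark 1.** Suppose that neither stock dominates, and fix $1<\rho\le2$. For the rules of order one with $F=\rho$, the minimax ratio grows exponentially.

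*Proof.* Let $z_{t+1}=\rho z_t\mp1$ when $\mathbf x_t=\mathbf a^\pm$, and let $P_t=z_t$. Start from $z_1\in[-1,1]$, and play $\mathbf a^+$ if $z_t\ge0$ and $\mathbf a^-$ otherwise. The rule is perfect and $z_t$ stays in $[-1,1]$. Two starting points producing the same $\mathbf x^n$ differ by at most $2\rho^{-n}$, so at least $\rho^n$ sequences occur.

Call a day an error if the stock with the larger holding loses, breaking ties in favour of stock 1. For a given portfolio, a sequence in $\{\mathbf a^+,\mathbf a^-\}^n$ is determined by its set of error days. For small $c_1>0$ we have $\sum_{j\le c_1n}\binom nj<\rho^n$. Hence some sequence has more than $c_1n$ errors, and its ratio is at least $\kappa^{c_1n}$. ∎

**Remark 2.** Consider the infinite market of all vectors $e^s(2,1)$ and $e^s(1,2)$ with $0\le s\le1$, and the signals $P_t=s_{t-1}-\theta$. The usual bisection of $\theta$ makes every day after the first a test day. The minimax ratio is therefore at least $(4/3)^{n-1}$.

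**Remark 3.** Fix arbitrary real numbers $u_t$ and $h_j(i)$, and consider in a market of $M$ vectors the rules
$$P_t=u_t+\sum_{j<t}h_{t-j}(i_j)-\theta,\qquad\theta\in\mathbb R.$$
The filter may have infinite order and may be explosive. For this class, $\log V_n\le C(M)\sqrt n\log n$ for $n\ge2$. If $M\ge3$ and neither stock dominates, then some choice of $u$ and $h$ gives $\log V_n\ge c_2\sqrt n$ for all large $n$, with $c_2>0$.

*Proof.* Run the decoder of Lemma 5 with a single block of $n$ days. Let $R(w)$ be the known part of the signal, so that no first message is needed, and let $f(t)=-\theta$. Lemma 4 still gives (9). Since $f$ is constant, we may declare that a time depends on $S$ exactly when $S$ is nonempty, with $\Lambda=E=1$. There are at most $2\lceil n/\ell\rceil+2M\ell$ rounds, each with $n^{O(1)}$ possible messages. Take $\ell=\lfloor\sqrt n\rfloor$ and apply (4).

For the lower bound, use the signal $\tau/2-q+2(1-o)$, where $\tau\in[0,1]$ is unknown. The $k$ tests of one cycle of Theorem 2 now need no loading and take $O(k^2)$ days. The simulation by weeks applies as before, with a constant independent of $n$ because the filter is bounded. ∎

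**Further Comments.** (i) Lemma 5 uses only the labels $i_t$. Theorem 1 therefore extends to any fixed number of stocks, and to states formed from the signs of any fixed number of rules. One takes products of covers and uses the corresponding polynomial bound of Cover and Ordentlich (1996).

(ii) The covers also apply to one-bit prediction. Suppose that an unknown system in $\mathcal L_d$ is driven by arbitrary inputs from a finite alphabet, and that $y_t$ is revealed after each prediction. A majority vote among the members of an $n$-cover that have not yet erred makes at most $\log_2N_n=O(n^{2/3+\varepsilon})$ errors in $n$ steps.

(iii) We make no claim that the portfolio can be computed efficiently. Under the hypotheses of Theorem 2(i), our bounds on $\log V_n(\mathcal R_d)$ differ by a factor of order $(\log n)^{2/3}$. We have not determined the exponent for $M=2$, or for the other small values of $M$ and $d$ excluded from Theorem 2.
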